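# Core Allocation for Malleable Jobs at Any Load: A Tight Logarithmic Guarantee with Known or Learned Speed-up Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a system of $c$ cores fed by a Poisson stream of malleable jobs at load $\rho<1$. There are arbitrarily many job classes, each with an arbitrary concave speed-up function. We construct an explicit allocation policy whose mean response time, for exponential job sizes, is within a factor $O(\log(c/(1-\rho)))$ of that of the best *offline* schedule, which knows all sizes and all future arrivals. The implied constant is absolute, and the policy gets no extra cores or speed. For every $c$ and every $\rho\ge1/2$, no policy that does not see the sizes can guarantee a better order.

The guarantee extends to sizes of finite variance that are known up to a light-tailed factor. For exponential sizes it persists when the speed-up functions are entirely unknown and must be learned from departures. In contrast, policies that cannot tell the classes apart lose a factor of order $\sqrt c$ on a two-class instance.

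## 1 Introduction

A malleable job can run on any number of cores, and this number may change during its execution. Extra cores shorten the job but are used less efficiently. When classes of jobs have different speed-up functions, a scheduler faces three conflicting aims: to waste little capacity, to favor short jobs, and to save parallelizable jobs for moments at which cores would otherwise idle.

Berg, Dorsman and Harchol-Balter [4] proved that equal sharing (EQUI) is optimal for one speed-up function and exponential sizes. For two classes they formulated a Markov decision process (MDP). Bodas, Dorsman, Mandjes and Ravner [7] pointed out that speed-up functions are unknown in practice. They alternate between estimating two speed-up parameters and solving this MDP, and prove consistency of the estimates under a fixed policy. The MDP grows exponentially in the number of classes, and they name many classes and general job sizes as open directions.

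The obstacle is present even when the speed-up functions are known, since the available results for several functions concern special cases or limits. The papers [5, 6] treat jobs that parallelize perfectly up to a threshold and not at all beyond it. They obtain optimal policies under conditions on the mean sizes, or in certain scaling regimes. Li, Harchol-Balter and Berg [13] allow general concave functions. Their policies are optimal in the mean-field limit, in which the classes and the load are fixed and $c\to\infty$.

Under adversarial arrivals, the guarantees for general speed-up functions require faster cores than those of the benchmark [9, 10]. For power laws and known sizes this can be avoided, at the price of a constant that diverges as the exponent tends to one [11]. For a *single server* in heavy traffic, Bansal, Kamphorst and Zwart [2] showed that not knowing the sizes costs a factor of at most $O(\log(1/(1-\rho)))$, and that this is tight. We know of no comparable result for heterogeneous malleable jobs.

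This paper makes three contributions. First, we give a policy that is within a logarithmic factor of the offline optimum for all loads, numbers of cores, numbers of classes and speed-up functions. It solves no dynamic program. Second, we show that the logarithm is necessary, and that ignoring the classes can be exponentially more costly. Third, we obtain the same guarantee for unknown speed-up functions, without a parametric model or a bound on the buffer.

Several ingredients are borrowed:

- The relaxation to fixed widths is that of [13].
- The sharing rule of Lemma 3.3 is a store-and-forward allocation in the sense of Bonald and Proutière [8].
- Counting jobs through truncated workloads follows Scully, Grosof and Harchol-Balter [14].
- Logarithmic safety stocks are familiar from heavy-traffic control [3].

The new elements are a lower bound for schedules that adapt their parallelism with knowledge of the future, and a cascade of regulators that matches it up to a single logarithm.

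Section 2 describes the model and states the main result. Section 3 selects the degree of parallelism of each class, and Section 4 bounds the offline optimum. Section 5 constructs and analyzes the policy. Section 6 treats learning and the converse results, and Section 7 concludes.

## 2 Model description, objective, and main result

### 2.1 Model description

The system has $c>1$ divisible cores and an unlimited buffer, and it starts empty. Jobs arrive as a Poisson process of rate $\lambda$ with i.i.d. characteristics. Each job has an observable class $i\in\{1,\dots,K\}$ and is processed at speed $s_i(z)$ when given $z$ cores. Each $s_i$ is nondecreasing and concave on $[0,c]$, with $s_i(z)=z$ for $z\le1$.

The size of a job is $X=m\xi$. The estimate $m>0$ is revealed on arrival, and the factor $\xi>0$ is hidden. We suppose that
$$\rho:=\lambda\,\mathbb Em/c<1,\qquad \chi:=\mathbb Em^2/(\mathbb Em)^2<\infty .$$

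**Assumption 2.1.** Given the class, $\xi$ is independent of $m$, has mean one, and satisfies $\mathbb E[\xi-x\mid\xi>x]\le b$ for all $x\ge0$ with $\mathbb P(\xi>x)>0$.

**Example 2.2.** In the *exponential model*, which is that of [4, 7], we have $m=1/\mu$ and $\xi$ is exponential, so $b=\chi=1$. Taking $\xi=1$ gives known sizes with any distribution of finite variance. Hidden phase-type sizes satisfy the assumption for some $b$.

By Assumption 2.1, the function $x\mapsto\mathbb E(\xi-x)^+$ is at most $b$ times minus its derivative. It is therefore at most $e^{-x/b}$. This and integration by parts give, within each class,
$$\mathbb E[\xi;\xi>x]\le2e^{-x/(2b)},\qquad \mathbb E[(\xi-x)^j\mid\xi>x]\le j!\,b^j. \tag{2.1}$$

### 2.2 Objective

Let $N(t)$ be the number of jobs present at time $t$. The cost of a schedule is
$$\overline N=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TN(t)\,dt,$$
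which by Little's law corresponds to $\lambda$ times the mean response time.

A *policy* may randomize, but it sees neither the hidden factors nor future arrivals. Let $N^\circ$ be the infimum of $\overline N$ over policies. Let $N^*\le N^\circ$ be the infimum over all schedules, including those that know the whole input in advance.

### 2.3 Main result

Throughout, put $L=\log\big(2c\chi/(1-\rho)\big)$.

**Theorem 2.3.** *Under Assumption 2.1, the policy constructed in Section 5 satisfies*
$$\sup_{t\ge0}\mathbb EN(t)\le C_b\,L\,N^*,$$
*where $C_b$ depends on $b$ only.*

Theorem 6.2 shows that the order $L$ is optimal in the exponential model. We write $\lesssim$ for inequality up to a constant depending only on $b$, and $\|\cdot\|_\nu$ for the $L^\nu$ norm.

## 3 Choosing the widths

A *width rule* gives each arriving job a random width $k\in[1,c]$, drawn independently from a distribution that depends only on its class. Writing $s$ for the job's speed-up function, define
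$$\Lambda=\lambda\,\mathbb E\frac{X}{s(k)},\qquad\sigma=\lambda\,\mathbb E\frac{Xk}{c\,s(k)} .$$
These would be the mean number of jobs and the utilization if every job ran at its width without waiting. Always $\rho\le\sigma\le\Lambda$, and width one gives $(\Lambda,\sigma)=(\rho c,\rho)$. The attainable pairs form a compact convex set $\mathcal C$. By Carathéodory's theorem, three widths per class suffice to attain any pair.

For a price $\eta\ge0$, define the *priced size* of a class-$i$ job by
$$Y=Xy_i,\qquad y_i=\min_{1\le k\le c}\frac{k/c+\eta}{s_i(k)}.$$
Then $\lambda\mathbb EY=\min_{\mathcal C}(\sigma+\eta\Lambda)$. Moreover, $y_is_i(z)\le z/c+\eta$ for all $z\in[0,c]$. Summing over the jobs present shows that under every schedule,
$$\text{priced work is processed at rate at most }1+\eta N(t). \tag{3.1}$$

**Lemma 3.1.** *For every $\eta\ge0$, we have $\lambda\mathbb EY\le1+\eta N^*$.*

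*Proof.* Take a schedule with $\overline N<\infty$. Applying (3.1) to the jobs with $Y\le r$ gives
$$\lambda t\,\mathbb E[Y;Y\le r]\le t+\eta\,\mathbb E\int_0^tN+r\,\mathbb EN(t).$$
Divide by $t$ and let $t\to\infty$ along a sequence on which $\mathbb EN(t)$ is bounded. Then let $r\to\infty$. ∎

**Lemma 3.2.**

*(a) Some width rule has $\Lambda\le N^*$ and $\sigma\le1$. In particular $N^*\ge\rho$.*

*(b) Let $n\ge N^*$, and consider a rule that solves*
$$\text{minimize }\sigma\quad\text{subject to }\Lambda\le2n. \tag{3.2}$$
*There is a Lagrange multiplier $\eta\ge0$ for which its widths attain the minima $y_i$, and*
$$1-\sigma\ge\max\{\eta n,\ (1-\rho)/c\}.$$

*Proof.* If (a) failed, strict separation would give $a,a'\ge0$ with $\min_{\mathcal C}(a\sigma+a'\Lambda)>a+a'N^*$. By compactness we may take $a>0$, which contradicts Lemma 3.1.

By (a), problem (3.2) is strictly feasible, so a multiplier exists. The solution minimizes $\sigma+\eta\Lambda$, and $\eta\Lambda=2\eta n$. Lemma 3.1 gives $\sigma+2\eta n\le1+\eta n$. Finally, modify the rule in (a) by using width one with probability $1/c$. The new rule has $\Lambda\le N^*+\rho\le2n$ and $\sigma\le1-(1-\rho)/c$. ∎

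A width rule and a *padding* $h\ge0$ turn the model into a *rate-limited system*. Give a job of width $k$ the *limit* and *volume*
$$\kappa=k/c+h,\qquad U=X\kappa/s(k).$$
A job with share $x\in[0,\kappa]$ loses volume at rate $x$, and the shares must sum to at most one. To implement share $x$, run the job at speed exactly $(x/\kappa)s(k)$. By concavity this takes at most $kx/\kappa\le cx$ cores. Note that $\lambda\mathbb E[U/\kappa]=\Lambda$, and that the load is $\lambda\mathbb EU=\sigma+h\Lambda$.

**Lemma 3.3 (balanced sharing; cf. [8]).** *Consider a Poisson stream of rate $\lambda_0$ with finitely many limits. Put $\sigma_0=\lambda_0\mathbb EU$ and $\Lambda_0=\lambda_0\mathbb E[U/\kappa]$, and let $a>\sigma_0$. There is a policy using total share at most $a$ under which the number of jobs at any time is stochastically at most the sum of a Poisson variable of mean $\Lambda_0$ and an independent geometric variable of mean $\sigma_0/(a-\sigma_0)$.*

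*Proof.* For a finite set $J$ of jobs let
$$I(J)=\int_0^\infty e^{-a\theta}\prod_{j\in J}(\theta+1/\kappa_j)\,d\theta .$$
When $J$ is present, give job $j$ the share $I(J\setminus j)/I(J)$. This is at most $\kappa_j$, and integration by parts shows that the shares sum to at most $a$.

Group the jobs by their limit, and let $\sigma^{(l)}$ be the load of group $l$. The measure $I(\mathbf n)\prod_l(\sigma^{(l)})^{n_l}/n_l!$ satisfies detailed balance. For a processor-sharing network, this makes the normalized measure stationary for arbitrary volume distributions of finite mean, with independent residual volumes of stationary-excess law [15, Theorem 2]. The generating function of the total count is proportional to
$$\int_0^\infty e^{-a\theta+z(\theta\sigma_0+\Lambda_0)}\,d\theta=\frac{e^{z\Lambda_0}}{a-z\sigma_0}.$$
To obtain the bound at all times, the policy adds fictitious jobs at time zero, drawn from the stationary law. ∎

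This already gives two bounds of independent interest.

**Corollary 3.4.** *Balanced sharing with suitable widths achieves the following.*

*(a) If $c(1-\rho)\ge1$, then $\overline N\le N^*+2\sqrt{c/(1-\rho)}$.*

*(b) In the exponential model with any number of Amdahl classes, $s_i(z)=(1-p_i+p_i/z)^{-1}$ for $z\ge1$, we have $\overline N\le5N^\circ$.*

*Proof.* Modify the rule of Lemma 3.2(a) as follows, and apply Lemma 3.3 with $a=1$ and no padding.

For (a), use width one with probability $\theta=(c(1-\rho))^{-1/2}$. The cost is at most $N^*+\theta c+1/(\theta(1-\rho))$.

For (b), replace each width $k$ by $(k+1)/2$. This at most doubles $\Lambda$. Since $k/s_i(k)$ is affine, the load becomes $(\sigma+\rho)/2$. The cost is at most
$$2\Lambda+\frac{\sigma+\rho}{1-\rho}\le3N^*+\frac{2\rho}{1-\rho}.$$
The departure rate of any policy is at most $c\mu$, so $N^\circ\ge\rho/(1-\rho)$. ∎

## 4 Bounding the offline optimum

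For general speed-up functions the volumes can range over many scales, even if all sizes have the same distribution. A schedule that favors small volumes can then hold far fewer than $1/(1-\sigma)$ jobs. The next result limits this gain.

**Proposition 4.1.** *Let $n\ge N^*$ and $\eta\ge0$. For $r>0$ put*
$$d(r)=1+72\eta n-\lambda\mathbb E[Y;Y\le r],\qquad Q(r)=\frac{\lambda\mathbb E[Y^2;Y\le r]}{r\,d(r)} .$$
*Then $\sum_{r\in2^{\mathbb Z}}Q(r)\le16n+1$.*

*Proof.* We have $d(r)>0$, by Lemma 3.1 if $\eta>0$ and because $\lambda\mathbb EY=\rho$ if $\eta=0$. Let $r$ range over a finite subset of $2^{\mathbb Z}$.

Let $W_r(t)$ be the workload of an initially empty single-server queue of speed $1+72\eta n$, fed by the priced sizes that are at most $r$. Put $\Phi(t)=\sum_rW_r(t)/r$. By Loynes' representation, $\Phi(t)$ increases stochastically to a stationary variable $\Phi=\sum_rW_r/r$. The Pollaczek–Khinchine formula gives $\mathbb EW_r=rQ(r)/2$.

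*Step 1: comparison at most times.* Fix a schedule with $\overline N\le2n$. Call $t$ *good* if $\int_s^tN\le72n(t-s)$ for all $s\in[0,t]$. At a good time, (3.1) shows that the jobs present with $Y\le r$ have total priced size at least $W_r(t)$. Since $\sum_{r\ge Y}Y/r\le2$, it follows that $\Phi(t)\le2N(t)$.

By the one-sided Hardy–Littlewood maximal inequality, the other times in $[0,T]$ have measure at most $(72n)^{-1}\int_0^TN$. Average over $[0,T]$, apply Cauchy–Schwarz on these times, and let $T\to\infty$. This gives
$$\mathbb E\Phi\le4n+\|\Phi\|_2/6. \tag{4.1}$$

*Step 2: the variance of $\Phi$.* The Poincaré inequality for Poisson processes [12, Chapter 18] bounds the variance of a square-integrable functional by the mean squared effect of inserting one point, integrated against the intensity measure.

Insert a job of priced size $y$ at time $-s$, and let $\delta_r\in[0,y\mathbf 1\{y\le r\}]$ be the resulting increase in $W_r$ at time zero. Then
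$$\Big(\sum_r\frac{\delta_r}r\Big)^2\le2\sum_r\frac{\delta_r}r\sum_{r'\ge r}\frac y{r'}\le4y\sum_r\frac{\delta_r}{r^2}.$$
The derivative of a workload path with respect to its initial value $w$ is one until the queue first empties, and zero afterwards. Emptying takes mean time $w/d(r)$. Hence, for $y\le r$,
$$\int_0^\infty\mathbb E\delta_r\,ds=\frac{y\,(\mathbb EW_r+y/2)}{d(r)}\le\frac{y\,r\,(Q(r)+1)}{2d(r)}.$$
Integrating over $y$ yields
$$\operatorname{Var}\Phi\le2\sum_rQ(r)(Q(r)+1)\le8(\mathbb E\Phi)^2+4\,\mathbb E\Phi .$$
Thus $\|\Phi\|_2\le3\mathbb E\Phi+1$. Now (4.1) gives $\frac12\sum_rQ(r)=\mathbb E\Phi\le8n+\frac13$. ∎

## 5 Allocation algorithm

### 5.1 Bands and regulators

Fix $n>0$. Take the rule solving (3.2), its multiplier $\eta$, and the padding $h=\eta/4$. Suppose that the load $\sigma'=\sigma+\eta\Lambda/4$ is below one, and put
$$\varepsilon=(1-\sigma')/8,\qquad A=2+\log(1/\varepsilon).$$
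Write $U=u\xi$, where $u=m\kappa/s(k)$ is known on arrival.

Call a job an *outlier* if $u\le\varepsilon\mathbb Eu$ or $u>\mathbb Eu^2/(\varepsilon\mathbb Eu)$. Outliers have load at most $2\varepsilon\sigma'$. They are served by balanced sharing with share $4\varepsilon$.

The other jobs form $G\ge1$ nonempty *bands*. Band $g$ consists of those with $u\in(u_g/2,u_g]$, where the $u_g$ are distinct powers of two. Let $\sigma_g$ and $\Lambda_g$ be its contributions to $\sigma'$ and $\Lambda$.

We number the bands backwards, starting from $\varepsilon_G=\varepsilon$. Given $\varepsilon_g$, the number $g$ goes to an unnumbered band that maximizes $u_\bullet(1+\log(1+\sigma_\bullet/\varepsilon_g))$. We then set $\varepsilon_{g-1}=\varepsilon_g+\sigma_g$. Define
$$\ell_g=1+\log\frac{\varepsilon_{g-1}}{\varepsilon_g},\qquad r_g=\ell_gu_g,\qquad V_g=\sum_{h\le g}\sigma_hu_h,\qquad q_g=\frac{V_g}{\varepsilon_gr_g}.$$
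(From here on, $h$ indexes bands.) By construction,
$$u_h\big(1+\log(1+\sigma_h/\varepsilon_g)\big)\le r_g\qquad(h\le g). \tag{5.1}$$
We have $1/10\le\varepsilon_0\le1$, and $q_g\ge\sigma_g/(\varepsilon_g\ell_g)=(e^{\ell_g-1}-1)/\ell_g$. Consequently,
$$\ell_g\le A,\qquad\ell_g-1\le2q_g,\qquad\ell_g^3\lesssim1+q_g. \tag{5.2}$$

Let $\mathcal F_t$ be the observed history. Given $\mathcal F_t$, the volumes of the jobs present are independent, each conditioned only on exceeding the volume already served. The policy can therefore compute the martingales
$$M_g(t)=\sum_{j\text{ in band }g,\text{ arrived by }t}\mathbb E[U_j\mid\mathcal F_t]-\sigma_gt .$$
In the exponential model, a summand is the volume served so far, plus $u_j$ if the job is still present. Put
$$w_g=1-\Big(\frac{\varepsilon_g}{\varepsilon_{g-1}}\Big)^2\le\frac{2\sigma_g}{\varepsilon_{g-1}},\qquad\alpha_g=\frac{\sigma_g\varepsilon_g}{8\varepsilon_{g-1}},\qquad\kappa_g=\frac{\sigma_g}{4\Lambda_g}.$$
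The policy chooses rates $x_g(t)$ and keeps track of
$$Z_g(t)=M_g(t)-\int_0^t(x_g-\sigma_g),\qquad S_g=\sum_{h\le g}Z_h,\qquad D_g=Z_g+w_gS_{g-1}.$$

**Algorithm 1 (band policy).**

1. At each multiple of $\min_gu_g$, set $\varphi_g=\alpha_g$ if $D_g>0$, and $\varphi_g=-\ell_g\alpha_g$ otherwise.
2. For $g=1,\dots,G$, set $x_g=\sigma_g+\varphi_g-w_g\sum_{h<g}(x_h-\sigma_h)$. Until the next update, band $g$ owns the share $x_g+\varepsilon\sigma_g$.
3. In band $g$, the *narrow* jobs, those with $\kappa<\kappa_g$, have load at most $\sigma_g/4$. Serve them by balanced sharing with $a=\sigma_g/2$.
4. Offer all of the band's share not used by real narrow jobs to its other, *wide*, jobs. Do so in order of arrival, giving each at most $\kappa_g$.

**Remark 5.1.** The variable $Z_g$ measures how far band $g$ is behind schedule. A band that is ahead is slowed down, so that it keeps jobs in stock and its cores rarely idle. Later bands absorb these changes of rate through the weights $w_g$. Slowing down is $\ell_g$ times stronger than speeding up. This asymmetry and the ordering (5.1) prevent the logarithmic cost of the stock from multiplying the logarithmic cost of not knowing the sizes. ♠

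**Lemma 5.2.** *Algorithm 1 is feasible, and $\sigma_g/2\le x_g\le x_g+\varepsilon\sigma_g\le A\sigma_g$.*

*Proof.* The sums $\Delta_g=\sum_{h\le g}(x_h-\sigma_h)$ satisfy $\Delta_g=(1-w_g)\Delta_{g-1}+\varphi_g$. Hence $\Delta_g=\sum_{h\le g}(\varepsilon_g/\varepsilon_h)^2\varphi_h$. Since $\alpha_h/\varepsilon_h^2=(1/\varepsilon_h-1/\varepsilon_{h-1})/8$, telescoping gives
$$-A\varepsilon_g/8\le\Delta_g\le\varepsilon_g/8 .$$
Also $\ell_g\alpha_g=\ell_ge^{1-\ell_g}\sigma_g/8\le\sigma_g/8$. Thus $\frac58\sigma_g\le x_g\le(\frac98+\frac A4)\sigma_g$, which gives the stated bounds. The total share is at most $\sigma'+\Delta_G+\varepsilon+4\varepsilon<1$. ∎

### 5.2 Performance of the band policy

**Proposition 5.3.** *Let $\Sigma=\Lambda+G+\sum_gq_g$ and $B=A\Sigma$. Under Algorithm 1, $\mathbb EN(t)\lesssim B$ and $\|N(t)\|_2\lesssim B^2$ for all $t$.*

The proof bounds, in turn, the martingales, the variables $Z_g$, and the number $N_g$ of jobs in each band. The first bound involves the $N_g$ themselves, because serving a job reveals information about its size. This circularity is resolved at the end.

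Fix a horizon $T$. All times below lie in $[0,T]$, and no constant depends on $T$. Define
$$[X]=\sup_{\nu\ge A}\frac{\|X\|_\nu}\nu,\qquad f_g=1+\sup_{t\le T}[N_g(t)]^{1/2},\qquad F_g=\sum_{h\le g}\frac{u_h}{u_g}f_h .$$
Here $[\cdot]$ is a norm, and $\|X\|_2\le A[X]$. Each $f_g$ is finite, since $N_g(t)$ is at most the number of arrivals by time $T$.

**Lemma 5.4.** *Let $\Xi=\sum_ha_hM_h$ with constants $a_h\ge0$, not all zero. Put $v=\sum_ha_h^2\sigma_hu_h$ and $\omega=\sum_ha_hu_hf_h$. For $\nu\ge2$ and $\tau,\alpha>0$,*
$$\Big\|\sup_{t-\tau\le s\le t}|\Xi(t)-\Xi(s)|\Big\|_\nu\lesssim\sqrt{\nu v\tau}+(\nu\vee A)\,\omega, \tag{5.3}$$
$$\Big\|\sup_{s\le t}\big(|\Xi(t)-\Xi(s)|-\alpha(t-s)\big)\Big\|_\nu\lesssim\frac{\nu v}\alpha+(\nu\vee A)\,\omega. \tag{5.4}$$

*Proof.* Let $s_0=(t-\tau)^+$. For $s\in[s_0,t]$ we have $\Xi(s)-\Xi(s_0)=\mathbb E[P+R\mid\mathcal F_s]$. Here $P$ is the centered weighted sum of the true volumes arriving in $(s_0,t]$. The term $R$ is the weighted sum of $U_j-\mathbb E[U_j\mid\mathcal F_{s_0}]$ over the jobs present at time $s_0$.

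By (2.1) and Bernstein's inequality for compound Poisson sums, $\|P\|_\nu\lesssim\sqrt{\nu v\tau}+\nu\omega$. Bernstein's inequality conditional on $\mathcal F_{s_0}$ gives
$$\|R\|_\nu\lesssim\sum_ha_hu_h\big(\sqrt\nu\,\|N_h(s_0)\|_{\nu\vee A}^{1/2}+\nu\big)\le(\nu\vee A)\,\omega .$$
Doob's inequality now yields (5.3).

Let $\Gamma$ be the right side of (5.4), and let $\zeta_j$ be the supremum in (5.3) for $\tau=2^j\Gamma/\alpha$. Then $\|\zeta_j\|_{3\nu}\lesssim2^{j/2}\Gamma$. The supremum in (5.4) is at most
$$\zeta_0+\sum_{j\ge1}(\zeta_j-2^{j-1}\Gamma)^+\le\zeta_0+\sum_{j\ge1}\frac{\zeta_j^3}{(2^{j-1}\Gamma)^2}.$$
The $j$-th term has $L^\nu$ norm $\lesssim2^{-j/2}\Gamma$, which proves (5.4). ∎

**Lemma 5.5.** *At every time,*
$$\mathbb EZ_g^+\lesssim Au_g(q_g+F_g),\qquad[Z_g^-]\lesssim u_g(q_g+F_g),\qquad[Z_g]\lesssim u_g(\ell_gq_g+F_g).$$

*Proof.* Step 2 of the algorithm gives
$$D_g(t)=\Xi_g(t)-\int_0^t\varphi_g,\qquad\Xi_g=M_g+w_g\sum_{h<g}M_h .$$
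Look back to the last update at which $D_g\le0$. This shows that $D_g^+(t)$ is at most $u_g$ plus the supremum in (5.4), with $\Xi=\Xi_g$ and $\alpha=\alpha_g$. Now look back to the last update at which $D_g>0$, or to time zero if there is none. This gives the same bound on $D_g^-(t)$ with $\alpha=\ell_g\alpha_g$.

The parameters of $\Xi_g$ are
$$v_g=\sigma_gu_g+w_g^2V_{g-1},\qquad\omega_g=u_gf_g+w_g\sum_{h<g}u_hf_h\le u_gF_g .$$
Using $w_g\le2\sigma_g/\varepsilon_{g-1}$, we find
$$\frac{v_g}{\alpha_g}\lesssim u_g+\frac{\sigma_gu_g}{\varepsilon_g}+\frac{\sigma_gV_{g-1}}{\varepsilon_g\varepsilon_{g-1}}=u_g+\frac{V_g}{\varepsilon_g}-\frac{V_{g-1}}{\varepsilon_{g-1}}\le u_g(1+\ell_gq_g). \tag{5.5}$$
Apply (5.4), with $\nu=2$ for the mean, and recall that $\ell_g\le A$. The three claims follow with $D_g$ in place of $Z_g$.

Since $Z_g=D_g-w_gS_{g-1}$, it remains to show that $[S_{g-1}]\lesssim u_g(q_g+F_g)$. From $S_h=(1-w_h)S_{h-1}+D_h$ we obtain
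$$S_{g-1}=\sum_{h<g}\Big(\frac{\varepsilon_{g-1}}{\varepsilon_h}\Big)^2D_h,\qquad\text{where }[D_h]\lesssim\frac{v_h}{\alpha_h}+\omega_h .$$
The weights in this sum are at most one, and $\sum_{h<g}w_h(\varepsilon_{g-1}/\varepsilon_h)^2\le1$ by telescoping. So the terms $\omega_h$ contribute at most $2u_gF_g$. Telescoping (5.5), the other terms contribute $\lesssim u_gF_g+V_{g-1}/\varepsilon_{g-1}$. Finally, $\varepsilon_{g-1}\ge\ell_g\varepsilon_g$ gives $V_{g-1}/\varepsilon_{g-1}\le u_gq_g$. ∎

**Lemma 5.6.** *At every time,*
$$\mathbb EN_g\lesssim A(\Lambda_g+q_g+F_g),\qquad[N_g]\lesssim\Lambda_g+\ell_gq_g+F_g .$$

*Proof.* Let $N_g'$ count the narrow jobs. By Lemma 3.3, $[N_g']\lesssim1+\Lambda_g$. Put $n_g=\lceil4A\Lambda_g\rceil$. By Lemma 5.2, among the wide jobs present only the $n_g$ oldest can have received service. Moreover, the band uses its whole share whenever more than $n_g$ wide jobs are present.

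Let $\widehat W(t)$ be the conditional mean of the band's remaining volume given $\mathcal F_t$. Each job contributes at most $bu_g$, and each unserved job at least $u_g/2$. Hence
$$N_g\le n_g+N_g'+2\widehat W/u_g. \tag{5.6}$$
While the whole share is used, $d\widehat W=dZ_g-\varepsilon\sigma_g\,dt$. Looking back to the last time with at most $n_g$ wide jobs gives
$$\widehat W(t)\le Z_g(t)+H,\qquad H=\sup_{s\le t}\big(bu_g(n_g+N_g'(s))-Z_g(s)-\varepsilon\sigma_g(t-s)\big)^+. \tag{5.7}$$

We claim that $[H]\lesssim\Gamma:=u_g(\Lambda_g+q_g+F_g)$. Cut $[0,t]$, going backwards from $t$, into blocks $j=0,1,\dots$ of length $\Gamma/\sigma_g$, the last one possibly shorter. Let $\zeta_j$ be the supremum of $bu_g(n_g+N_g')+Z_g^-$ over block $j$. At the left end of the block, this expression has norm $[\cdot]\lesssim\Gamma$ by Lemma 5.5. Within the block it can grow in three ways:

- Jobs arrive. Their number is Poisson with mean at most $2\Gamma/u_g$.
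- The martingale $M_g$ oscillates. By (5.3), the oscillation has norm $\lesssim\Gamma$.
- The integral of $x_g-\sigma_g$ grows. It grows by at most $A\Gamma$, and this constant has norm $\Gamma$.

Thus $[\zeta_j]\lesssim\Gamma$. We have $H\le\sup_j(\zeta_j-j\varepsilon\Gamma)^+$, and $(\zeta-a)^+\le\min\{\zeta,\zeta^2/a\}$. So for $\nu\ge A$, with $C,C'$ depending only on $b$,
$$\mathbb EH^\nu\le(C\nu\Gamma)^\nu\sum_{j\ge0}\min\Big\{1,\Big(\frac{C\nu}{j\varepsilon}\Big)^\nu\Big\}\le(C\nu\Gamma)^\nu\,\frac{C'\nu}\varepsilon .$$
Since $\varepsilon^{-1/\nu}\le e$, the claim follows. Insert it, together with Lemma 5.5, in (5.6) and (5.7). ∎

*Proof of Proposition 5.3.* Put $\gamma_h=\sum_{g\ge h}u_h/u_g\ge1$. The $u_g$ are distinct powers of two, so $\gamma_h\le2\max_{g\ge h}u_h/u_g$. By (5.1), $u_h/u_g\le\ell_g$ for $h\le g$. With (5.2) this gives
$$\sum_h\gamma_h^3\lesssim\sum_g\sum_{h\le g}(u_h/u_g)^3\lesssim\sum_g\ell_g^3\lesssim\Sigma .$$
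Lemma 5.6 gives $f_h^2\lesssim\Lambda_h+\ell_hq_h+F_h$. Therefore $F:=\sum_gF_g=\sum_h\gamma_hf_h$ satisfies
$$F\lesssim\sum_h(\gamma_h^2\ell_h+\Lambda_h+q_h)+\Big(F\sum_h\gamma_h^2\Big)^{1/2}\lesssim\Sigma+\sqrt{F\Sigma},$$
where we used $\gamma^2\ell\le\gamma^3+\ell^3$. As $F$ is finite, $F\lesssim\Sigma$.

Now sum Lemma 5.6 over the bands, and add the outliers using Lemma 3.3. This gives $\mathbb EN(t)\lesssim A\Sigma$ and $\|N(t)\|_2\lesssim A^2\Sigma\le B^2$, uniformly in $T$. ∎

### 5.3 Proof of Theorem 2.3

We first compare $B$ with the lower bound of Section 4, and then explain how $n$ is chosen.

**Lemma 5.7.** *If $n\ge\max\{N^*,1/8\}$, then $\sigma'<1$ and $B\lesssim Ln$.*

*Proof.* By Lemma 3.2, $\eta\Lambda/4\le(1-\sigma)/2$. Hence $\sigma'<1$, and
$$16\varepsilon\ge1-\sigma\ge\max\{\eta n,(1-\rho)/c\}.$$
In particular $A\lesssim L$. Since $\lambda\mathbb EY\ge\sigma$, we also have $d(r)\lesssim\varepsilon+\lambda\mathbb E[Y;Y>r]$.

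The widths attain the minima $y_i$, so $U\le Y\le4U$. Every $y_i$ lies in $[(1+\eta)/c,\,1+\eta]$, so $\mathbb Eu^2/(\mathbb Eu)^2\le16c^2\chi$. The definition of outliers then gives $G\lesssim L$.

Let $R_g$ be the least power of two with $R_g\ge16b\,r_g$. For $h\le g$, (2.1) and (5.1) give
$$\lambda\mathbb E[Y;\,Y>R_g,\text{ band }h]\le8\sigma_he^{-2r_g/u_h}\le8\varepsilon_ge^{-r_g/u_h}.$$
The sum over $h\le g$ is $\lesssim\varepsilon_g$, because the $u_h$ are distinct powers of two not exceeding $r_g$. Later bands and outliers have priced load at most $8\varepsilon_g$. Therefore $d(R_g)\lesssim\varepsilon_g$.

By (2.1), $\mathbb E[\xi^2;\xi\le4b]\ge(1-2e^{-2})^2\ge1/2$ in each class. A job in a band $h\le g$ with $\xi\le4b$ has $Y\le R_g$. Thus $\lambda\mathbb E[Y^2;Y\le R_g]\ge V_g/4$, and so
$$q_g\lesssim Q(R_g).$$

Consider all bands with a given value of $R_g$, and let $g^*$ be the last of them. Their $r_g$ agree up to a factor two, and they satisfy $V_g\le V_{g^*}$ and $\varepsilon_g\ge\varepsilon_{g^*}$. At most two of them have $\ell_g<2$, since the $u_g$ are distinct powers of two. Each of the others has $\varepsilon_{g-1}\ge e\,\varepsilon_g$, so their values $1/\varepsilon_g$ are dominated by a geometric series. The $q_g$ of these bands therefore sum to $\lesssim q_{g^*}$. Proposition 4.1 now gives $\sum_gq_g\lesssim n$.

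Finally, (5.2) gives $\log(\varepsilon_0/\varepsilon)=\sum_g(\ell_g-1)\lesssim n$, so that $A\lesssim n$ as well. Hence
$$B=A\Big(\Lambda+\sum_gq_g\Big)+AG\lesssim Ln+nL. \qquad∎$$

*Proof of Theorem 2.3.* Lemma 3.3 with width one gives $N^*\le2\rho c/(1-\rho)$. Consider the $O(L)$ values $n=2^j\rho$ with $1\le2^j\le4c/(1-\rho)$. For each value, solve (3.2) and form whichever of the following candidates are defined:

- balanced sharing without padding, with certificate $\Lambda+\sigma/(1-\sigma)$;
- Algorithm 1, with certificate $B$.

The policy is the candidate with the smallest certificate. By Lemma 3.3 and Proposition 5.3, $\sup_t\mathbb EN(t)$ is $\lesssim$ that certificate.

One of the values $n$ lies in $[N^*,2N^*)$. If $n\ge1/8$, its second certificate is $\lesssim LN^*$ by Lemma 5.7. If $n<1/8$, then $\sigma\le\Lambda\le2n<1/4$, and its first certificate is at most $5n$. ∎

**Remark 5.8.** The same two results bound $\sup_t\mathbb EN(t)^2$ in terms of the certificate, and hence by a constant depending only on $b,c,\rho,\chi$. ♠

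## 6 Learning algorithm and lower bounds

This section concerns the exponential model.

### 6.1 Unknown speed-up functions

Suppose that $\mu$ and the arrival rates of the classes are known, but the functions $s_i$ are not. As in [7], the scheduler observes classes, arrival times and departure times.

**Theorem 6.1.** *There is a policy, not depending on $s_1,\dots,s_K$, with $\overline N\le CLN^*$ for every choice of these functions. Here $C$ is an absolute constant.*

To *drain* the system means to serve it by EQUI until it is empty. A *test* of $(i,z)$ waits for a class-$i$ arrival, runs that job alone on $z$ cores until it leaves, and then drains. It yields an independent exponential sample of rate $\mu s_i(z)$.

On $[1,c]$, each $s_i$ is $1$-Lipschitz with values in $[1,c]$. So for any $\gamma>0$, a known finite number of tests on a grid gives estimates $\tilde s_i$ that are all uniformly within $\gamma/2$ of $s_i$, with probability at least $1-\gamma$.

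Let $\hat s_i$ be the least nondecreasing concave majorant of the function equal to $z$ on $[0,1]$ and to $\min\{z,\tilde s_i(z)+\gamma/2\}$ on $(1,c]$. This is always a speed-up function. With probability at least $1-\gamma$,
$$s_i\le\hat s_i\le(1+\gamma)s_i\quad\text{for all }i. \tag{6.1}$$

**Algorithm 2 (learning algorithm).** Start with $\hat s_i(z)=z$. For stages $j=1,2,\dots$, do the following.

1. List the tests needed for (6.1) with $\gamma=(j+1)^{-5}$.
2. For each listed test, carry out one *round*: perform the test, run a fresh copy of the policy of Theorem 2.3 designed for $\hat s$ for $j$ time units, and drain.
3. Update $\hat s$.

*Proof of Theorem 6.1.* Measure cost by the time integral of $N$. The $O(\cdot)$ terms below may depend on the instance, but not on $j$.

Under EQUI the departure rate is at least $\mu\min\{N,c\}$, and $\rho<1$. So draining $J$ jobs has mean cost $O(1+J^2)$, and a test has mean cost $O(1)$.

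Consider a run in stage $j\ge2$. When (6.1) holds, couple the run with one in a system whose true speed-up functions are $\hat s$. While the two histories agree, so do the allocations, and the completion rates differ by at most $\mu cj^{-5}$ in total. Hence the event $\mathcal E$ that (6.1) fails or the histories separate has probability $O(j^{-4})$.

Under (6.1), the offline optimum for $\hat s$ is at most $N^*$. Outside $\mathcal E$, the run therefore contributes at most $jCLN^*$ to the mean cost, by Theorem 2.3. The drain that follows contributes $O(1)$, by Remark 5.8. On $\mathcal E$, bound the number of jobs by the Poisson number of arrivals during the run. By Cauchy–Schwarz, the run and the drain then contribute $O(j^2)\,\mathbb P(\mathcal E)^{1/2}=O(1)$.

Thus a round of stage $j$ lasts at least $j$ and has mean cost at most $jCLN^*+O(1)$. Each stage has a deterministic, finite, positive number of rounds. Take the shortest initial sequence of rounds whose runs have total length at least $T$. It covers $[0,T]$, has $o(T)$ rounds, and has total run length $T+o(T)$. Summing the costs proves the theorem. ∎

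### 6.2 Lower bounds

**Theorem 6.2.**

*(a) For every $c>1$ and $\rho\in[1/2,1)$, there is a one-class instance with $N^\circ\ge LN^*/C$, where $C$ is absolute.*

*(b) For every $c>4$, there is an instance with two Amdahl classes and $\rho=1-c^{-1/2}$ for which $N^\circ\le3\sqrt c$, while every policy that does not observe the classes has $\overline N\ge c/2$.*

*Proof.* Take $\mu=1$, so that $\lambda=\rho c$.

(a) Put $a=\min\{c,\lambda+\sqrt\lambda\}$, and let $s(z)=1+(a/c)(z-1)$ for $z\ge1$. Put
$$\delta=1-\frac\lambda a=\min\Big\{1-\rho,\ \frac1{1+\sqrt\lambda}\Big\}.$$
Then $\log(e/\delta)\gtrsim L$.

Since $s(c)\ge a$, an offline schedule can imitate a single server of speed $a$ that serves the shortest remaining job first. At load $1-\delta$, that M/M/1 queue holds $O\big(1/(\delta\log(e/\delta))\big)$ jobs on average [1]. Thus $N^*\lesssim1/(\delta L)$.

Under any policy, the departure rate with $j$ jobs present is at most $\min\{c,a+j\}$. So $N^\circ$ is at least the stationary mean of the birth–death chain with these death rates and birth rate $\lambda$. If $a=c$, this mean is $\rho/\delta$. Otherwise, the stationary probabilities $\pi_j$ decrease in $j$, and $\pi_j\ge e^{-2}\pi_0$ for $j\le\sqrt\lambda$. All of them are therefore at most $e^2/\sqrt\lambda$. Also $1-\pi_0\gtrsim1$, so the mean is $\gtrsim\sqrt\lambda$. In both cases $N^\circ\gtrsim1/\delta$.

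(b) Let a job be sequential, $s(z)=\min\{z,1\}$, with probability $\theta=2/\sqrt c$. Otherwise let it be perfectly parallel, $s(z)=z$. With widths $1$ and $c$ respectively, $\Lambda\le2\sqrt c+1$ and $\sigma=\rho$. Lemma 3.3 gives $N^\circ\le3\sqrt c$.

Now suppose that the classes are hidden. The likelihood of the observed history factorizes over the jobs, and survival is at least as likely for a sequential job as for a parallel one. So each job present is sequential with conditional probability at least $\theta$. On $z$ cores, its conditional completion rate is therefore at most $\theta+(1-\theta)z$.

If $\overline N<\infty$, balancing arrivals and departures as in Lemma 3.1 gives $\lambda\le\theta\overline N+(1-\theta)c$. Since $\lambda=c-\sqrt c$, this says that $\overline N\ge c/2$. ∎

## 7 Conclusion

In the exponential model with $\rho\ge1/2$, the worst-case ratio between the best policy and the best offline schedule is $\Theta(\log(c/(1-\rho)))$. An explicit policy attains this order for any number of classes and any concave speed-up functions, whether these are known or learned. Information about parallelizability can thus matter much more than information about sizes and future arrivals: lacking the former can cost a factor of order $\sqrt c$, while lacking the latter costs only a logarithm.

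Several questions remain. The constants in our analysis are large, and Theorem 6.1 concerns the long run only. Corollary 3.4 gives a constant factor relative to the online optimum $N^\circ$ for Amdahl's law, but we do not know whether a scalable policy achieves this for all concave functions. Heavy-tailed hidden sizes and speed-up functions that change over time are not covered.
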